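\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dn}{^{\downarrow}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{\Large\bf Uniform Signal Recovery under Cumulative Coherence beyond the Square-Root Bottleneck by Random Deletion of Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~Let $A$ be an $m\times n$ matrix with unit columns whose cumulative coherence satisfies $\mu_1(k)\le\theta<1$. This guarantees recovery up to sparsity of order $k$, and in general no further. We delete each column independently with a fixed probability $q>0$, however small. We prove that, with probability at least $1-2e^{-ck}$, the remaining matrix allows the recovery of \emph{all} $s$-sparse signals whenever $s\log^2(en/s)\le ck^2$, where $c=c(\theta,q)>0$. The recovery is by basis pursuit, the Dantzig selector or the Lasso, and it is stable in $\ell_1$ loss and in prediction loss. Hence every matrix with $n=O(m)$ and coherence $O(m^{-1/2})$, such as the Dirac-Fourier matrix, reaches sparsity proportional to $m$ once a random one percent of its columns is removed. Under the stronger condition $s\log^3(en)\le ck^2$ we obtain the restricted eigenvalue condition and $\ell_2$ stability. We also treat the undeleted matrix when the support is random and the coefficients are arbitrary. Last, we show that the logarithmic factor in the first result is necessary when $q$ is allowed to tend to zero.

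\section{Introduction}\label{s1}

A basic task of compressed sensing is to reconstruct a sparse vector $x$ from measurements $b=\Phi x+z$, where $\Phi$ has fewer rows than columns and $z$ is noise. Three convex programs are in common use. They are quadratically constrained basis pursuit (QCBP), the Dantzig selector \cite{CT} and the Lasso \cite{Tib}:
\begin{align}
&\min_{u}\|u\|_1\quad\text{subject to}\quad\|b-\Phi u\|_2\le\eta,\label{QCBP}\\
&\min_{u}\|u\|_1\quad\text{subject to}\quad\|\Phi^*(b-\Phi u)\|_\infty\le\lambda,\label{DS}\\
&\min_{u}\ \lambda\|u\|_1+\tfrac12\|b-\Phi u\|_2^2.\label{Lasso}
\end{align}
The case $\eta=0$ of (\ref{QCBP}) is basis pursuit. For an $m\times n$ Gaussian matrix, these programs recover all $s$-sparse vectors when $s\log(en/s)$ is at most a small multiple of $m$, see \cite{FR}. For a given deterministic matrix one usually relies on the coherence \cite{DH}, or on its refinement due to Tropp \cite{T04}.

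\begin{definition}
Let $A$ be a real or complex $m\times n$ matrix with columns $A_1,\dots,A_n$ of unit $\ell_2$ norm. Its cumulative coherence function is
\[
\mu_1(j)=\max_i\ \max_{|J|\le j,\ i\notin J}\ \sum_{l\in J}|A_i^*A_l|,\qquad j\ge1,
\]
and its coherence is $\mu=\mu_1(1)$.
\end{definition}

Tropp \cite{T04} proved exact recovery under $\mu_1(s-1)+\mu_1(s)<1$. Cai, Wang and Xu \cite{CWX} proved stable recovery under $\mu<1/(2s-1)$. Li and Chen \cite{LC}, whose paper is our starting point, treated (\ref{QCBP}) and (\ref{DS}) under $\mu_1(s-1)+\mu_1(2s-1)<1$, and (\ref{Lasso}) under $\mu_1(s-1)+\mu_1(4s-1)<1/\sqrt3$. They also derived the restricted eigenvalue condition of Bickel, Ritov and Tsybakov \cite{BRT} from cumulative coherence.

For substantially overcomplete matrices, the Welch-type bound of \cite{SV} confines all these conditions to $s=O(\sqrt m)$. This is the square-root bottleneck, see \cite{BFMW,BSS}. It is not a defect of the proofs. The Dirac-Hadamard and Dirac-Fourier matrices, which are two of the examples in \cite{LC}, have kernel vectors with only $2\sqrt m$ nonzero entries when $m=4^d$.

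Three ways around the bottleneck have been studied. The first gives up uniformity and lets the signal be random. For random supports and random signs, Cand\`es and Romberg \cite{CR} reached $s\asymp m/\log m$ for the Dirac-Fourier matrix. Tropp \cite{T08} and Cand\`es and Plan \cite{CP} extended this to incoherent matrices with a bound on the spectral norm; see also \cite{BCM,CHJ,Sch}. The second samples random rows of a unitary matrix with small entries \cite{RV,HR}. This gives uniform recovery with logarithmic losses, some of which are unavoidable \cite{BLLMR}. The third uses arithmetic structure. Bourgain, Dilworth, Ford, Konyagin and Kutzarova \cite{BDFKK} selected a special set of columns of the chirp matrix and reached $s=m^{1/2+\varepsilon_0}$ for a small $\varepsilon_0>0$.

In this paper we show that \emph{every} incoherent matrix escapes the bottleneck after a small random fraction of its columns is discarded. Our only assumption on $A$ is
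\begin{equation}\label{H}
\mu_1(j)\le\theta+\tau j\quad\text{for all }j\ge1,\qquad\text{where }0\le\theta<1,\ \tau>0,
\end{equation}
and we write
\[
\nu=\frac{\tau}{1-\theta}.
\]
If $\mu\le\tau$, then (\ref{H}) holds with $\theta=0$. If $\mu_1(k)\le\theta<1$, then (\ref{H}) holds with $\tau=1/k$, because $\mu_1(j)$ is nondecreasing and $\mu_1(j)/j$ is nonincreasing. No tightness, spectral norm bound or algebraic structure is required. The contributions are as follows.

First, let each column be deleted independently with probability $q$. We show that if
\[
\nu\sqrt{\frac sq}\,\log\frac{en}{qs}\le c
\]
for an absolute constant $c$, then with probability at least $1-2e^{-cq/\nu}$ the remaining matrix satisfies a robust null space inequality of order $s$ (Theorem \ref{main}). On this one event, all three programs recover every $s$-sparse vector, stably in $\ell_1$ loss and in prediction loss (Theorem \ref{programs}). For fixed $q$ and $\theta$, the sparsity certified by cumulative coherence is thus squared, up to the factor $\log^2(en/s)$. If $n=O(m)$ and $\mu=O(m^{-1/2})$, this factor is a constant and we obtain the optimal order $s\asymp m$. When (\ref{H}) holds only with $\theta\ge1$, the columns can still be split into $O(\theta)$ good submatrices (Corollary \ref{partition}).

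Then, in Section \ref{s3}, we prove the restricted eigenvalue condition and $\ell_2$ error bounds for the remaining matrix, with $\log^{3/2}(en)$ in place of $\log(en/(qs))$. In Section \ref{s4} we keep all columns and let the support be uniformly random. For $n=O(m)$ and $\mu=O(m^{-1/2})$, this again gives sparsity proportional to $m$, with no randomness in the signs.

Last, in Section \ref{s5}, we give examples and prove lower bounds. The Dirac-Hadamard matrix shows that the dependence on $q$ is optimal up to a factor $\log^2(e/q)$ for every deletion rule, and that the logarithm in Theorem \ref{main} cannot be replaced by a function of smaller order.

For a union of two orthonormal bases with coherence $O(m^{-1/2})$, a deletion theorem with polylogarithmic losses can be extracted from the row sampling estimates of \cite{RV}. To our knowledge, neither the statement for general matrices nor the linear sparsity for those two bases was known. There is an analogy with the theorem of Rudra and Wootters \cite{RW}, by which random puncturings of any code of large distance can be list decoded beyond the Johnson bound.

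We use the following notation. We write $[n]=\{1,\dots,n\}$. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere, $x_{\max(s)}$ retains $s$ entries of largest modulus, and $x_{-\max(s)}=x-x_{\max(s)}$. The moduli of the entries of $x$ in nonincreasing order are $x\dn_1\ge\dots\ge x\dn_n$. We regard $\C^n$ as a real inner product space with $\langle x,y\rangle=\operatorname{Re}(x^*y)$. Our inequalities are proved for complex vectors, so they include the real case. Logarithms are natural. Unless a dependence is indicated, $c$ and $C$ are positive absolute constants.

\section{Stable Recovery after Random Deletion}\label{s2}

The idea of the proof is as follows. Under (\ref{H}), every kernel vector of $A$ satisfies $h=-Mh$ for a fixed matrix $M$ with small entries. The image of the $\ell_1$ ball under $M$ has small covering numbers, so the large entries of kernel vectors are located on a small family of index sets. A random set of columns meets every member of this family. Hence a kernel vector that avoids the deleted columns has few large entries.

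Subsection \ref{s2.1} contains the deterministic tools, Subsection \ref{s2.2} the main theorem, and Subsection \ref{s2.3} its consequences for the three programs.

\subsection{Properties of Cumulative Coherence}\label{s2.1}

The first lemma separates the few large inner products from the many small ones.

\begin{lemma}\label{split}
Assume (\ref{H}). There are a Hermitian matrix $D$ and a matrix $M$ such that
\begin{equation}\label{DM}
D^{-1}A^*A=I+M,\qquad\max_{i,l}|M_{il}|\le\nu,\qquad\|D^{-1}\|_{p\to p}\le\frac1{1-\theta}\quad(p=1,2,\infty).
\end{equation}
\end{lemma}

\begin{proof}
Let $G=A^*A$. Put $B_{il}=(1-\tau/|G_{il}|)G_{il}$ if $i\ne l$ and $|G_{il}|>\tau$, and $B_{il}=0$ otherwise. Then $B$ is Hermitian and $G=I+B+E$ with $|E_{il}|\le\tau$. If row $i$ of $B$ has $j\ge1$ nonzero entries, then
\[
\sum_l|B_{il}|\le\mu_1(j)-\tau j\le\theta.
\]
Hence $\|B\|_{p\to p}\le\theta$ for $p=1,\infty$, and so also for $p=2$. The Neumann series gives the bound on the inverse of $D=I+B$. Finally, take $M=D^{-1}E$ and apply the case $p=\infty$ to each column of $E$.
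\end{proof}

From now on, $D$ and $M$ denote these matrices. The second lemma turns an inequality on the range of $M$ into an inequality for all vectors, with an error proportional to $\|Ah\|_2$. The vector $Av$ in its proof is an approximate dual certificate, in the spirit of the contrast vectors of \cite{JN}. Its norm is bounded by testing it against itself, which is why the spectral norm of $A$ never enters.

\begin{lemma}\label{transfer}
Assume (\ref{H}). Let $a\in\C^n$, $\rho\ge0$, and let $V\subset\C^n$ be nonempty, compact and convex. Suppose that
\begin{equation}\label{range}
\langle a,Mw\rangle\le\max_{a'\in V}\langle a',Mw\rangle+\rho\|w\|_1\qquad\text{for all }w\in\C^n.
\end{equation}
Then there is $a'\in V$ such that $d=a-a'$ satisfies
\[
\langle d,h\rangle\le\Big(\frac{\|d\|_2^2+\rho\|d\|_1}{1-\theta}\Big)^{1/2}\|Ah\|_2+\rho\|h\|_1\qquad\text{for all }h\in\C^n.
\]
\end{lemma}

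\begin{proof}
By the minimax theorem and (\ref{range}),
\[
\min_{a'\in V}\max_{\|w\|_1\le1}\langle a-a',Mw\rangle=\max_{\|w\|_1\le1}\min_{a'\in V}\langle a-a',Mw\rangle\le\rho.
\]
So some $d=a-a'$ satisfies $|\langle d,Mw\rangle|\le\rho\|w\|_1$ for all $w$. Put $v=D^{-1}d$. By (\ref{DM}), $\langle Av,Aw\rangle=\langle d,w\rangle+\langle d,Mw\rangle$, and therefore
\begin{equation}\label{cert}
|\langle Av,Aw\rangle-\langle d,w\rangle|\le\rho\|w\|_1\qquad\text{for all }w.
\end{equation}
Taking $w=v$ gives
\[
\|Av\|_2^2\le\langle d,D^{-1}d\rangle+\rho\|D^{-1}d\|_1\le\frac{\|d\|_2^2+\rho\|d\|_1}{1-\theta}.
\]
Taking $w=h$ in (\ref{cert}) and using the Cauchy-Schwarz inequality completes the proof.
\end{proof}

The third lemma is a covering estimate. Bounds of this type go back to Maurey, Carl \cite{Carl} and Carl and Pajor \cite{CarlPajor}. We give a direct proof by multiplicative weight updates, as in Littlestone's mistake bound \cite{Lit}. It matters that the logarithm involves $n/k$ rather than $n$.

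\begin{lemma}\label{net}
Let $M\in\C^{n\times n}$ have entries of modulus at most $\nu$, and let $0<k\le n$ be real. There is a set $\mathcal N_k\subset\C^n$ with $|\mathcal N_k|\le e^k$ such that every $Mw$ with $\|w\|_1\le1$ is within $\ell_\infty$ distance
\[
\delta(k)=21\nu\,\frac{\log(14n/k)}{\sqrt k}
\]
of a point of $\mathcal N_k$.
\end{lemma}

\begin{proof}
Put $\Lambda=\log(14n/k)>2.6$ and $r=\lfloor k/(8\Lambda)\rfloor$. If $r=0$, then $\delta(k)\ge\nu$ and $\mathcal N_k=\{0\}$ suffices. Otherwise $k/(16\Lambda)\le r\le n$, and
\[
\ell:=\log(14n/r)\le\Lambda+\log(16\Lambda)\le3\Lambda.
\]

Separating real and imaginary parts turns $M$ into a real $2n\times2n$ matrix $\widetilde M$ with entries in $[-\nu,\nu]$, and $w$ into a vector $\widetilde w$ with $\|\widetilde w\|_1\le\sqrt2$. Let $P=\nu^{-1}[\widetilde M,-\widetilde M]$. Then $\widetilde M\widetilde w=\sqrt2\nu P\pi$ for a probability vector $\pi\in\mathbb R^{4n}$. Indeed, we use the positive and negative parts of $\widetilde w/\sqrt2$, and divide any remaining mass equally between a column and its negative.

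We approximate $P\pi$ iteratively. Start from the probability vector $\pi'$ proportional to
\[
\frac{\lfloor r\pi_l\rfloor}{r}+\frac1{4n},\qquad l\in[4n].
\]
The normalizing sum is at most $2$. Thus $\pi_l/\pi'_l\le4$ if $\pi_l\ge1/r$, and $\pi_l/\pi'_l\le8n/r$ otherwise. The relative entropy $\KL(\pi\|\pi')=\sum_l\pi_l\log(\pi_l/\pi'_l)$ is therefore at most $\ell$.

Let $t=\sqrt{2\ell/r}$. As long as $\|P\pi-P\pi'\|_\infty>t$, choose a row $f$ of $P$ or of $-P$ with $\langle f,\pi-\pi'\rangle>t$, and replace $\pi'$ by the probability vector proportional to $(\pi'_le^{tf_l})_l$. Since $|f_l|\le1$, Hoeffding's lemma shows that this lowers $\KL(\pi\|\pi')$ by
\[
t\langle f,\pi\rangle-\log\sum_l\pi'_le^{tf_l}\ge t\langle f,\pi-\pi'\rangle-\frac{t^2}2>\frac\ell r.
\]
Relative entropy is nonnegative, so the process stops after fewer than $r$ steps.

The final $\pi'$ is determined by the numbers $\lfloor r\pi_l\rfloor$ and by the number of times each of the $4n$ signed rows was used. These are two vectors of $4n$ nonnegative integers, each with sum at most $r$. So the number of possible outcomes is at most
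\[
\binom{4n+r}{r}^2\le\Big(\frac{5en}r\Big)^{2r}\le e^{2r\ell}\le e^k.
\]
Let $\mathcal N_k$ consist of the corresponding vectors $\sqrt2\nu P\pi'$, read as elements of $\C^n$. The error in each complex coordinate is at most $2\nu t\le2\nu\sqrt{96\Lambda^2/k}\le\delta(k)$.
\end{proof}

\subsection{A Null Space Inequality for the Remaining Columns}\label{s2.2}

Let $0<q<1$, and let $\Delta\subset[n]$ contain each index independently with probability $q$. We delete the columns in $\Delta$, put $\Omega=[n]\setminus\Delta$, and denote the remaining matrix by $A_\Omega$.

\begin{theorem}\label{main}
There is an absolute constant $c>0$ with the following property. Assume (\ref{H}), let $0<\varepsilon\le1$, and let $s\in[n]$ satisfy
\begin{equation}\label{cond}
\nu\sqrt{\frac sq}\,\log\frac{en}{qs}\le c\varepsilon.
\end{equation}
Then, with probability at least $1-2\exp(-\varepsilon q/(32\nu))$, every $h\in\C^n$ supported on $\Omega$ satisfies
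\begin{equation}\label{NSP}
\|h_{\max(s)}\|_1\le4\sqrt{\frac{s}{q(1-\theta)}}\,\|Ah\|_2+\varepsilon\|h\|_1.
\end{equation}
\end{theorem}

The proof uses two more lemmas. The first says that $\Delta$ receives its share of the large entries of every vector in the range of $M$. For an integer $j_0\ge1$ and $j\in[n]$, define
\begin{equation}\label{omega}
\omega_j=\nu\quad(j<j_0),\qquad\omega_j=C_1\nu\,\frac{\log(en/(qj))}{\sqrt{qj}}\quad(j\ge j_0),
\end{equation}
where $C_1=1500$.

\begin{lemma}\label{sample}
With probability at least $1-2e^{-qj_0/16}$, for all $w\in\C^n$ and all $j\in[n]$, the vector $y=Mw$ satisfies
\begin{equation}\label{rearr}
y\dn_j\le(y_\Delta)\dn_{\lceil qj/4\rceil}+\omega_j\|w\|_1.
\end{equation}
\end{lemma}

\begin{proof}
For $j<j_0$, the claim follows from $\|Mw\|_\infty\le\nu\|w\|_1$.

Let $J\in\{j_0,2j_0,4j_0,\dots\}$ with $J\le n$. For each $u\in\mathcal N_{qJ/16}$, fix a set $T(u,J)$ of $J$ indices carrying the largest moduli of $u$. These sets do not depend on $\Delta$. Chernoff's inequality gives
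\[
\mathbb P\big(|\Delta\cap T(u,J)|\le qJ/2\big)\le e^{-qJ/8}.
\]
By a union bound, the probability that this happens for some pair $(u,J)$ is at most
\[
\min\Big\{1,\sum_{i\ge0}e^{-2^iqj_0/16}\Big\}\le2e^{-qj_0/16}.
\]
Suppose that it happens for no pair.

By homogeneity we may take $\|w\|_1=1$. Given $j\ge j_0$, choose $J$ as above with $J\le j<2J$. Choose $u\in\mathcal N_{qJ/16}$ with $\|y-u\|_\infty\le\delta:=\delta(qJ/16)$. Every $i\in T(u,J)$ satisfies
\[
|y_i|\ge u\dn_J-\delta\ge y\dn_J-2\delta\ge y\dn_j-2\delta.
\]
At least $\lceil qJ/2\rceil\ge\lceil qj/4\rceil$ of these indices belong to $\Delta$. Since $\delta(\cdot)$ is decreasing, $2\delta\le2\delta(qj/32)\le\omega_j$. This proves (\ref{rearr}).
\end{proof}

The second lemma combines this with Lemma \ref{transfer}. It will be used again in Section \ref{s3}.

\begin{lemma}\label{master}
Suppose that the event of Lemma \ref{sample} occurs. For $a\in\C^n$ put $\rho(a)=\sum_ja\dn_j\omega_j$. Then, for all $a$ and all $h$ supported on $\Omega$,
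\[
\langle a,h\rangle\le\Big(\frac{12\|a\|_2^2/q+2\rho(a)\|a\|_1}{1-\theta}\Big)^{1/2}\|Ah\|_2+\rho(a)\|h\|_1.
\]
\end{lemma}

\begin{proof}
Let $\alpha_i$ be the sum of $a\dn_j$ over all $j$ with $\lceil qj/4\rceil=i$. There are at most $4/q+1\le5/q$ such $j$. Hence
\[
\sum_i\alpha_i=\|a\|_1,\qquad\sum_i\alpha_i^2\le\frac5q\|a\|_2^2.
\]
Let $V$ be the set of vectors $a'$ supported on $\Delta$ with $\|a'\|_1\le\|a\|_1$ and $\|a'\|_2^2\le5\|a\|_2^2/q$. For $y=Mw$, the rearrangement inequality and (\ref{rearr}) give
\[
\langle a,y\rangle\le\sum_ja\dn_jy\dn_j\le\sum_{i\le|\Delta|}\alpha_i(y_\Delta)\dn_i+\rho(a)\|w\|_1\le\max_{a'\in V}\langle a',y\rangle+\rho(a)\|w\|_1.
\]
For the last step, place $\alpha_i$ at the position of the $i$-th largest entry of $y$ in $\Delta$, with the phase of that entry.

Thus Lemma \ref{transfer} applies. The resulting $d=a-a'$ has $\|d\|_1\le2\|a\|_1$ and $\|d\|_2^2\le2\|a\|_2^2+2\|a'\|_2^2\le12\|a\|_2^2/q$. Since $h$ vanishes on $\Delta$, we have $\langle d,h\rangle=\langle a,h\rangle$.
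\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $j_0=\lceil\varepsilon/(2\nu)\rceil$. The event of Lemma \ref{sample} then has the stated probability, and we assume that it occurs. The function $t\mapsto\log(en/(qt))/\sqrt{qt}$ is positive and decreasing on $(0,s]$, and its integral over this interval is
\[
2\sqrt{\frac sq}\Big(\log\frac{en}{qs}+2\Big)\le6\sqrt{\frac sq}\,\log\frac{en}{qs}.
\]
With $c=1/(12C_1)$, condition (\ref{cond}) therefore gives
\[
\sum_{j\le s}\omega_j\le(j_0-1)\nu+6C_1\nu\sqrt{\frac sq}\,\log\frac{en}{qs}\le\varepsilon.
\]

Given $h$ supported on $\Omega$, let $a_i=h_i/|h_i|$ on the support of $h_{\max(s)}$, and $a_i=0$ elsewhere. Then $\langle a,h\rangle=\|h_{\max(s)}\|_1$, $\|a\|_1=\|a\|_2^2\le s$ and $\rho(a)\le\varepsilon$. Since $12s/q+2\varepsilon s\le16s/q$, Lemma \ref{master} yields (\ref{NSP}).
\end{proof}

\begin{remark}
Assumption (\ref{H}) does not give a restricted isometry at these sparsity levels. The columns $A_i=\sqrt\tau\,e_0+\sqrt{1-\tau}\,e_i$ have coherence $\tau$, and the Gram matrix of any $s$ of them has the eigenvalue $1+(s-1)\tau$. This is why we work with lower bounds only.
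\end{remark}

The restriction $\theta<1$ is needed in Theorem \ref{main}. The matrix $[I_m,I_m]$ has $\mu_1\equiv1$, and it keeps two equal columns unless at least half of its columns are deleted. For larger $\theta$ we have the following substitute.

\begin{corollary}\label{partition}
Suppose that $\mu_1(j)\le\Theta+\tau j$ for all $j$, where $\Theta,\tau>0$ are arbitrary. Let $0<\varepsilon\le1$, and let $s\in[n]$ satisfy $\tau\sqrt s\log(en/s)\le c\varepsilon$ for a small absolute constant $c$. Then $[n]$ can be partitioned into at most $2\lceil2\Theta\rceil$ sets such that every $h$ supported on one of them satisfies
\[
\|h_{\max(s)}\|_1\le8\sqrt s\,\|Ah\|_2+\varepsilon\|h\|_1.
\]
\end{corollary}

\begin{proof}
Define $B$ as in Lemma \ref{split}. Its absolute row sums are at most $\Theta$. Following Lov\'asz \cite{Lov}, partition $[n]$ into $\lceil2\Theta\rceil$ classes so that the sum of $|B_{il}|$ over pairs in the same class is minimal. No index can lower this sum by changing its class. So each row has absolute sum at most $\Theta/\lceil2\Theta\rceil\le1/2$ inside its class, and each class satisfies (\ref{H}) with $\theta=1/2$.

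Split a nonempty class of size $n'$ into two parts by fair coins. Apply Theorem \ref{main} to each part, with $q=1/2$ and sparsity $\min\{s,n'\}$. Condition (\ref{cond}) holds if $c$ is small. Each part fails with probability at most $2\exp(-\varepsilon/(128\tau))$, which is less than $1/2$ because $\tau\le c\varepsilon$. So every class has a splitting in which both parts are good.
\end{proof}

\subsection{Stable Recovery for QCBP, the Dantzig Selector and the Lasso}\label{s2.3}

Inequality (\ref{NSP}) is a form of the compatibility condition \cite{vdGB}. The passage from it to error bounds is standard \cite{BRT,FR}, and we include it for completeness.

\begin{theorem}\label{programs}
Let $K>0$, and suppose that a matrix $\Phi$ and an index set $S$ satisfy
\begin{equation}\label{compat}
\|h_S\|_1\le K\sqrt s\,\|\Phi h\|_2+\tfrac18\|h\|_1\qquad\text{for all }h.
\end{equation}
Let $b=\Phi x+z$. If $\|z\|_2\le\eta$, then every solution $\hat x$ of (\ref{QCBP}) satisfies
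\[
\|\hat x-x\|_1\le16K\sqrt s\,\eta+8\|x_{S^c}\|_1.
\]
Let $\lambda>0$. If $\hat x$ solves (\ref{DS}) and $\|\Phi^*z\|_\infty\le\lambda$, or if $\hat x$ solves (\ref{Lasso}) and $\|\Phi^*z\|_\infty\le\lambda/2$, then
\begin{align*}
\|\Phi(\hat x-x)\|_2&\le16K\sqrt s\,\lambda+\frac{\|x_{S^c}\|_1}{K\sqrt s},\\
\|\hat x-x\|_1&\le128K^2s\lambda+16\|x_{S^c}\|_1.
\end{align*}
In particular, on the event of Theorem \ref{main} with $\varepsilon=1/8$, these bounds hold for $\Phi=A_\Omega$ and all $x$ simultaneously, with $K=4/\sqrt{q(1-\theta)}$ and $x_{S^c}=x_{-\max(s)}$.
\end{theorem}

\begin{proof}
Let $h=\hat x-x$. For (\ref{QCBP}) and (\ref{DS}) the vector $x$ is feasible, so $\|x+h\|_1\le\|x\|_1$. For (\ref{Lasso}), comparing objective values gives $\lambda\|x+h\|_1\le\lambda\|x\|_1+\langle z,\Phi h\rangle$. In all cases,
\[
\|x\|_1+\tfrac12\|h\|_1\ge\|x+h\|_1\ge\|x\|_1+\|h\|_1-2\|h_S\|_1-2\|x_{S^c}\|_1.
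\]
Thus $\|h\|_1\le4\|h_S\|_1+4\|x_{S^c}\|_1$, and (\ref{compat}) gives
\begin{equation}\label{cone}
\|h\|_1\le8K\sqrt s\,\|\Phi h\|_2+8\|x_{S^c}\|_1.
\end{equation}
For QCBP it remains to note that $\|\Phi h\|_2\le2\eta$.

For the other two programs, $\|\Phi^*(b-\Phi\hat x)\|_\infty\le\lambda$, by the constraint or by the optimality condition. Hence $\|\Phi^*\Phi h\|_\infty\le2\lambda$, and
\[
\|\Phi h\|_2^2\le2\lambda\|h\|_1\le16K\sqrt s\,\lambda\Big(\|\Phi h\|_2+\frac{\|x_{S^c}\|_1}{K\sqrt s}\Big).
\]
For nonnegative numbers, $u^2\le\alpha(u+\beta)$ implies $u\le\alpha+\beta$. This is the prediction bound. Substituting it into (\ref{cone}) gives the $\ell_1$ bound.
\end{proof}

\begin{remark}
Because the guarantee for $A_\Omega$ is uniform, it may be applied to vectors that depend on the data. A Lasso solution $\hat x^L$ is feasible for (\ref{DS}) with the same $\lambda$. Taking it as $x$, we find that for every $b$, each Dantzig selector $\hat x^{DS}$ satisfies
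\[
\|A_\Omega(\hat x^{DS}-\hat x^L)\|_2\le16K\sqrt s\,\lambda+\frac{\|\hat x^L_{-\max(s)}\|_1}{K\sqrt s}.
\]
So the two predictions are close, as studied in \cite{BRT,LC}, throughout the range (\ref{cond}) with $\varepsilon=1/8$.
\end{remark}

\section{Relationship to the Restricted Eigenvalue Condition}\label{s3}

For $t>0$, the restricted eigenvalue constant of \cite{BRT} is
\[
\kappa(\Phi,s,t)=\min_{1\le|S|\le s}\ \min\Big\{\frac{\|\Phi h\|_2}{\|h_S\|_2}:\ h\ne0,\ \|h_{S^c}\|_1\le t\|h_S\|_1\Big\}.
\]
The sufficient conditions for $\kappa>0$ in \cite{LC} include $\mu_1(s-1)+t\sqrt s\,\mu_1(s)<1$, and all of them require $\mu_1(s-1)<1$. After a deletion at a fixed rate, $\mu_1(s)$ may be of order $\sqrt s/\log^{3/2}(en)$.

\begin{theorem}\label{RE}
There is an absolute constant $c>0$ with the following property. Assume (\ref{H}), let $0<\varepsilon\le1$, and let $s\in[n]$ satisfy
\[
\nu\sqrt{\frac sq}\,\log^{3/2}(en)\le c\varepsilon.
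\]
Put $K=4/\sqrt{q(1-\theta)}$. With probability at least $1-2\exp(-\log^3(en))$, every $h$ supported on $\Omega$ satisfies
\begin{equation}\label{NSP2}
\|h_{\max(s)}\|_2\le K\|Ah\|_2+\frac{\varepsilon}{\sqrt s}\|h\|_1.
\end{equation}
On this event, the following statements hold.
\begin{itemize}
\item[(i)] If $\varepsilon\le1/(2+2t)$, then $\kappa(A_\Omega,s,t)\ge\sqrt{q(1-\theta)}/8$.
\item[(ii)] If $\varepsilon\le1/8$, then for $\Phi=A_\Omega$ and all $x$, under the noise assumptions of Theorem \ref{programs},
\begin{align*}
\|\hat x-x\|_2&\le12K\eta+5\|x_{-\max(s)}\|_1/\sqrt s&&\text{for (\ref{QCBP})},\\
\|\hat x-x\|_2&\le96K^2\sqrt s\,\lambda+11\|x_{-\max(s)}\|_1/\sqrt s&&\text{for (\ref{DS}) and (\ref{Lasso})}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Use Lemma \ref{sample} with $j_0=\lceil16\log^3(en)/q\rceil$. For $j\ge j_0$ we have $qj\ge1$, and $\sum_{j\le n}1/j\le\log(en)$. Therefore, if $c$ is small,
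\[
\sum_{j\le n}\omega_j^2\le(16+C_1^2)\frac{\nu^2\log^3(en)}q\le\frac{\varepsilon^2}s.
\]
For $h\ne0$, let $a=h_{\max(s)}/\|h_{\max(s)}\|_2$. Then $\|a\|_2=1$, $\|a\|_1\le\sqrt s$ and $\rho(a)\le\varepsilon/\sqrt s$. Lemma \ref{master} gives (\ref{NSP2}).

If $|S|\le s$ and $\|h_{S^c}\|_1\le t\|h_S\|_1$, then $\|h\|_1\le(1+t)\sqrt s\|h_S\|_2$. Under the assumption of (i), inequality (\ref{NSP2}) gives $\|h_S\|_2\le2K\|Ah\|_2$, as claimed.

For (ii), note that (\ref{NSP2}) implies (\ref{compat}) for all $|S|\le s$. Also
\[
\|h_{-\max(s)}\|_2^2\le\frac{\|h_{\max(s)}\|_1\|h_{-\max(s)}\|_1}s\le\frac{\|h\|_1^2}{4s}.
\]
For $h=\hat x-x$, this together with (\ref{NSP2}) and (\ref{cone}) yields
\[
\|h\|_2\le K\|\Phi h\|_2+\frac{5\|h\|_1}{8\sqrt s}\le6K\|\Phi h\|_2+\frac{5\|x_{-\max(s)}\|_1}{\sqrt s}.
\]
We finish by inserting $\|\Phi h\|_2\le2\eta$ or the prediction bound of Theorem \ref{programs}.
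\end{proof}

\section{Random Supports without Deletion}\label{s4}

The experiments in \cite{LC} use the whole matrix and a uniformly random support. The tools of Subsection \ref{s2.1} also apply to this model. Here we show that a random support does not receive much \emph{more} than its share of the large entries.

\begin{theorem}\label{randomsupport}
There is an absolute constant $c>0$ with the following property. Assume (\ref{H}), let $0<\varepsilon\le1$, and suppose that
\[
1\le s\le\frac{\varepsilon n}{64},\qquad\nu\sqrt s\,\log\frac{en}s\le c\varepsilon.
\]
Let $S$ be a uniformly random subset of $[n]$ of size $s$. With probability at least $1-2\exp(-\varepsilon/(4\nu))$,
\[
\|h_S\|_1\le3\sqrt{\frac s{1-\theta}}\,\|Ah\|_2+\varepsilon\|h\|_1\qquad\text{for all }h\in\C^n.
\]
For $\varepsilon=1/8$, Theorem \ref{programs} then applies to $\Phi=A$ and $S$. In particular, basis pursuit recovers every vector supported on $S$.
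\end{theorem}

\begin{proof}
Let $L=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $i_0=\lceil\varepsilon/(4\nu)\rceil$. Note that $sL\le3n/64$. For $i_0\le i\le s$ and $u\in\mathcal N_i$, fix a set $T$ of $iL$ indices carrying the largest moduli of $u$. Then
\[
\mathbb P(|S\cap T|\ge i)\le\binom{iL}i\Big(\frac sn\Big)^i\le\Big(\frac{eLs}n\Big)^i\le e^{-2i}.
\]
So, outside an event of probability at most $\sum_{i\ge i_0}e^{-i}\le2e^{-i_0}$, we have $|S\cap T|<i$ for all these pairs $(i,u)$. Assume that this holds.

Let $y=Mw$ with $\|w\|_1=1$, let $i_0\le i\le s$, and choose $u\in\mathcal N_i$ within distance $\delta(i)$ of $y$. Outside $T$, all entries of $y$ have modulus at most $y\dn_{iL}+2\delta(i)$. Hence $(y_S)\dn_i\le y\dn_{iL}+2\delta(i)$. Summing over $i$, and comparing the sum of $\delta(i)$ with an integral as before, we get
\begin{align*}
\|y_S\|_1&\le\sum_{i\le s}y\dn_{iL}+(i_0-1)\nu+C\nu\sqrt s\log\frac{en}s\\
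&\le\frac1L\sum_{j\le sL}y\dn_j+\frac\varepsilon2=\max_{a'\in V}\langle a',y\rangle+\frac\varepsilon2,
\end{align*}
where $V=\{a':\|a'\|_\infty\le1/L,\ \|a'\|_1\le s\}$.

Given $h$, let $a$ be the vector of phases of $h_S$. Since $\langle a,y\rangle\le\|y_S\|_1$, Lemma \ref{transfer} applies with $\rho=\varepsilon/2$. We have $\|d\|_2^2\le4s$ and $\rho\|d\|_1\le s$. Therefore
\[
\|h_S\|_1=\langle d,h\rangle+\langle a',h\rangle\le\sqrt{\frac{5s}{1-\theta}}\,\|Ah\|_2+\frac\varepsilon2\|h\|_1+\frac1L\|h\|_1,
\]
which proves the theorem.
\end{proof}

\begin{remark}
For the Dirac-Fourier matrix, Theorem \ref{randomsupport} raises the sparsity $m/\log m$ of \cite{CR} to a constant multiple of $m$. Unlike \cite{CR,T08,CP}, it allows the signs to be chosen after the support has been seen. The results of \cite{T08,CP} are better in other respects. They tolerate a larger coherence, and for very redundant tight frames they lose one logarithm where we lose two.
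\end{remark}

\section{Examples and Sharpness}\label{s5}

\subsection{Three Examples of Measurement Matrices}

Suppose that $m\le n\le Rm$ and $\nu\le R/\sqrt m$. For $s=\alpha m$, the left side of (\ref{cond}) is at most $R\sqrt{\alpha/q}\log(eR/(q\alpha))$, which tends to zero with $\alpha$. So Theorem \ref{main}, with $\varepsilon=1/8$, applies to all
\begin{equation}\label{linear}
s\le c(R,q)\,m,
\end{equation}
and its failure probability is at most $2\exp(-q\sqrt m/(256R))$. No matrix with $m$ rows and more than $m$ columns can distinguish all $s$-sparse vectors when $s>m/2$, so (\ref{linear}) has the optimal order.

\begin{example}
Let $A=[I_m,F]$, where $F$ is the unitary Fourier matrix or a normalized Hadamard matrix. Then (\ref{H}) holds with $\theta=0$ and $\tau=m^{-1/2}$, and (\ref{cond}) allows $s\le cqm/\log^2(e/q)$. For $q=1/100$, about $1.98m$ columns remain, and with high probability basis pursuit recovers all vectors with at most $cm$ nonzero entries. A fast transform for $F$ still gives fast multiplication by $A_\Omega$.
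\end{example}

\begin{example}
Every equiangular tight frame has $\mu\le m^{-1/2}$, so (\ref{linear}) holds when its redundancy is bounded. This includes the Paley frame, whose restricted isometry property beyond the square root is conjectured in \cite{BFMW}. For the $m^2$ chirps in odd prime dimension $m$, we have $\mu=m^{-1/2}$, and (\ref{cond}) allows $s\le c(q)\,m/\log^2m$.
\end{example}

\begin{example}
Let $0<\beta<1/3$. Let $W$ be the circulant matrix whose unit columns $W_i(j)$ are proportional to $\beta^{(j-i)\bmod m}$, a periodic version of the decaying atoms in \cite{T04,LC}. Then
\[
\sum_l\langle W_i,W_l\rangle=\|W_i\|_1^2\le\frac{1+\beta}{1-\beta}<2.
\]
Hence $A=[W,F]$ satisfies (\ref{H}) with $\theta=2\beta/(1-\beta)$ and $\tau=\sqrt{2/m}$. Its coherence is about $\beta$, which certifies only bounded sparsity. The cumulative coherence gives sparsity $c(\beta,q)\,m$ after deletion.
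\end{example}

\subsection{Lower Bounds for the Dirac-Hadamard Matrix}

The second part of the next theorem adapts the subspace counting argument of B\l asiok, Lopatto, Luh, Marcinek and Rao \cite{BLLMR}.

\begin{theorem}\label{lower}
Let $m=4^d$ and $A=[I_m,H]$, where $H_{xy}=m^{-1/2}(-1)^{x\cdot y}$ for $x,y\in\mathbb F_2^{2d}$.
\begin{itemize}
\item[(i)] After any $r<m$ columns are deleted, the remaining matrix has a nonzero kernel vector with at most $2(r+\sqrt m)$ nonzero entries.
\item[(ii)] Let each column be deleted independently with probability $q=d^2/(10\sqrt m)$. With probability tending to one as $d\to\infty$, the remaining matrix has a kernel vector with exactly $2\sqrt m$ nonzero entries.
\end{itemize}
\end{theorem}

\begin{proof}
Let $U\subset\mathbb F_2^{2d}$ be a subspace of dimension $d$, and put $u_{a,b}(x)=(-1)^{b\cdot x}\mathbf 1_{a+U}(x)$. Then $Hu_{a,b}$ has support $b+U^\perp$. Since $H^2=I$, the vector $(u_{a,b},-Hu_{a,b})$ lies in the kernel of $A$. Vectors $u_{a,b}$ belonging to different pairs of cosets $(a+U,b+U^\perp)$ are orthogonal, because either they or their images under $H$ have disjoint supports.

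(i) Let $k=\lfloor r/\sqrt m\rfloor+1\le\sqrt m$. Choose the $k$ cosets of $U$ with the fewest deleted columns of $I_m$, and the $k$ cosets of $U^\perp$ with the fewest deleted columns of $H$. Together they contain at most $kr/\sqrt m<k^2$ deleted columns, and they support $k^2$ linearly independent kernel vectors. Some nonzero combination of these vectors vanishes on all deleted columns. It has at most $2k\sqrt m\le2(r+\sqrt m)$ nonzero entries.

(ii) Let $X$ count the $d$-dimensional subspaces $U$ for which no column of $I_m$ indexed by $U\setminus\{0\}$, and no column of $H$ indexed by $U^\perp\setminus\{0\}$, is deleted. If $\dim(U\cap U')=j$, then also $\dim(U^\perp\cap U'^\perp)=j$. Hence
\[
\frac{\mathbb EX^2}{(\mathbb EX)^2}=1+\sum_{j=1}^dp_j\big((1-q)^{-2(2^j-1)}-1\big),
\]
where $p_j$ is the probability that two independent uniform subspaces of dimension $d$ meet in dimension $j$.

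The space $U$ has at most $4\cdot2^{j(d-j)}$ subspaces of dimension $j$, and each lies in $U'$ with probability at most $2^{-dj}$. So $p_j\le4\cdot2^{-j^2}$. Moreover $q<1/8$, and $d^22^{-d}\le\frac94j^22^{-j}$ for $1\le j\le d$. It follows that
\[
(1-q)^{-2(2^j-1)}\le\exp(2.4\,q2^j)\le\exp(0.54j^2).
\]
Since $0.54<\log2$ and $q\to0$, dominated convergence gives $\mathbb EX^2/(\mathbb EX)^2\to1$. Thus $\mathbb P(X>0)\to1$. The two columns indexed by $0$ also survive with probability tending to one, and then $(u_{0,0},-Hu_{0,0})$ is the required vector.
\end{proof}

\begin{remark}
By (i), no rule that deletes $qn$ columns, with $m^{-1/2}\le q<1/2$, allows the recovery of all vectors of sparsity $3qm$, whatever the decoder. Theorem \ref{main} reaches $cqm/\log^2(e/q)$. In (ii), recovery fails at $s=\sqrt m$, where $\nu\sqrt{s/q}=\sqrt{10}/d$ and $\log(en/(qs))\asymp d$. So the logarithm in (\ref{cond}) cannot be replaced by any function of $n/(qs)$ of smaller order.
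\end{remark}

\section{Conclusions and Discussion}\label{s6}

We have shown that a condition $\mu_1(k)\le\theta<1$ carries information far beyond sparsity $k$. The obstructions to recovery at sparsity up to about $k^2$ are so few that a random deletion of columns, at any fixed rate, destroys all of them (Theorem \ref{main}), and a random support avoids all of them (Theorem \ref{randomsupport}). For bounded redundancy and coherence $O(m^{-1/2})$, the sparsity obtained is proportional to the number of measurements.

Several questions remain. The deleted set is random, and we have no efficient way to check that a given choice is good, so the results do not provide an explicit construction. The constants are too large to say anything about small matrices. Our $\ell_2$ bounds need the stronger condition of Theorem \ref{RE}, whose power of the logarithm may not be optimal. Finally, for fixed $q$ and $n=m^2$, we reach sparsity $m/\log^2m$ while Gaussian matrices reach $m/\log m$. Theorem \ref{lower}(ii) does not settle this case, since it lets $q$ tend to zero.

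\end{document}
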